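\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}

\title{A Square-Root Threshold for Simplified B-Stationarity Verification of MPCCs with Gaussian Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks how much of the cost of verifying B-stationarity can be saved, on typical data, by piecewise M-stationarity and the simplified test of Wang and Biegler. The gradients of the objective and of the active constraints are independent standard Gaussian vectors. There are $m$ biactive pairs, $q$ active inequalities, and $r$ more active constraints than variables. We assume $r=o(2m+q)$, put $\mu=mr^2/(2m+q)^2$, and condition on linearized B-stationarity. First, we show that the point is strongly stationary with probability $\exp(-(4/\pi-1)\mu+o(1+\mu))$. For $q=O(m)$, the two concepts therefore separate at $r\asymp\sqrt m$. Then, we show that for bounded $\mu$ the number of complementarity constraints needed in the simplified test is bounded in probability. For $\mu\to\infty$, with probability tending to one, every successful test keeps at least $(4/\pi-o(1))\mu$ of them, and every certificate of piecewise M-stationarity has at least $2^{\mu/8}$ multipliers. The constant $4/\pi$ cannot be increased. Finally, for $q=0$ and $r/m$ tending to a limit in $[0.91,1)$, we prove a lower bound exponential in $m$ without conditioning.
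\end{abstract}

\noindent{\bf Keywords:} Complementarity constraints; B-stationarity; Piecewise M-stationarity; Average-case lower bounds; Random polyhedral cones

\section{Introduction}

The subject of this paper is the mathematical program with complementarity constraints (MPCC)
\begin{equation}\label{mpcc}
\min\ f(z)\quad{\rm s.t.}\quad g(z)\le0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0,
\end{equation}
with continuously differentiable data on $\R^n$. Fix a feasible point $\bar z$, at which all gradients will be evaluated, and write
\begin{align*}
I_g&=\{i\,|\,g_i(\bar z)=0\},&\alpha&=\{i\,|\,G_i(\bar z)=0<H_i(\bar z)\},\\
\beta&=\{i\,|\,G_i(\bar z)=H_i(\bar z)=0\},&\gamma&=\{i\,|\,G_i(\bar z)>0=H_i(\bar z)\}.
\end{align*}
A \emph{multiplier} is a solution $\lambda$ of
\begin{equation}\label{mult}
\nabla f+\sum_{i\in I_g}\lambda_i^g\nabla g_i+\sum_i\lambda_i^h\nabla h_i-\sum_{i\in\alpha\cup\beta}\lambda_i^G\nabla G_i-\sum_{i\in\gamma\cup\beta}\lambda_i^H\nabla H_i=0.
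\end{equation}
A \emph{branch} is a partition $(\beta_1,\beta_2)$ of $\beta$. A multiplier \emph{covers} this branch if $\lambda^g\ge0$, $\lambda^H_{\beta_1}\ge0$ and $\lambda^G_{\beta_2}\ge0$. The point $\bar z$ is
\begin{itemize}
\item S-stationary (strongly stationary), if one multiplier covers all branches;
\item B-stationary, if every branch is covered by some multiplier;
\item piecewise M-stationary, if every branch is covered by a multiplier that satisfies $\lambda_i^G,\lambda_i^H\ge0$ or $\lambda_i^G\lambda_i^H=0$ for each $i\in\beta$.
\end{itemize}

\subsection{B-Stationarity and Its Simplified Verification}

For $\Omega\subseteq\beta$, define the linear program with complementarity constraints
\begin{equation*}
\begin{aligned}
{\rm LPCC}(\Omega):\quad\min\quad&\nabla f^Td\\
{\rm s.t.}\quad&\nabla g_{I_g}^Td\le0,\quad\nabla h^Td=0,\quad\nabla G_\alpha^Td=0,\quad\nabla H_\gamma^Td=0,\\
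&\nabla G_\beta^Td\ge0,\quad\nabla H_\beta^Td\ge0,\\
&(\nabla G_i^Td)(\nabla H_i^Td)=0,\quad i\in\Omega.
\end{aligned}
\end{equation*}
Call $\Omega$ \emph{admissible} if $d=0$ solves this problem. By the Farkas lemma, $\Omega$ is admissible if and only if every branch is covered by a multiplier with $\lambda_i^G,\lambda_i^H\ge0$ for all $i\in\beta\setminus\Omega$. Thus S-stationarity means that $\emptyset$ is admissible, and B-stationarity means that $\beta$ is admissible. This is the linearized form of B-stationarity. It agrees with the tangent cone form under the MPCC Guignard constraint qualification, and with local optimality when the data are affine.

Wang and Biegler \cite{WB} study piecewise M-stationarity as a description of B-stationarity. Closely related branchwise conditions are due to Benko and Gfrerer \cite{BG} and Harder \cite{Harder2}. In \cite[Section 3]{WB} it is proposed to verify B-stationarity through LPCC$(\Omega)$, with $\Omega$ read off from the signs of multipliers. This replaces $2^{|\beta|}$ branches by $2^{|\Omega|}$. How small $\Omega$ can be expected to be is left open there. We study this question for random data, and our lower bounds apply to every rule for choosing $\Omega$.

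\subsection{Degeneracy and Random Data}

If the active gradients are linearly independent (MPCC-LICQ), then B- and S-stationarity coincide, while a single linear dependence can separate them \cite{SS}. Pang and Fukushima \cite{PF} and Ye \cite{Ye} gave weaker conditions on the gradients under which fewer branches have to be examined. Without such conditions, algorithms solve an LPCC \cite{NL} or sample its branches \cite{HLZZ}. MPCC-LICQ is generic if all data may be perturbed \cite{SSt}. Here the degeneracy is regarded as part of the problem: the number of active constraints is prescribed, and only the gradients are random.

In this setting, the probability of S-stationarity is given by Wendel's theorem \cite{Wendel}. The associated random cones were studied by Cover and Efron \cite{CE} and by Hug and Schneider \cite{HS}. Phase transitions and optimal values of random convex programs are treated in \cite{ALMT,BOT,Stojnic}. These results concern one convex feasibility or optimization problem. B-stationarity requires $2^{|\beta|}$ dependent linear systems to be feasible at once, and it is an exponentially rare event in our main regime. We know of no earlier asymptotic formula for its probability, and of no earlier average-case bound on the size of its certificates.

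Two ideas are taken from earlier work. We select the branch whose optimal multiplier is worst, as in Lov\'asz's proof of the colorful Helly theorem (for the theorem, see \cite{Barany}) and Harder's proof of M-stationarity \cite{Harder1}. We then use Gordon's comparison inequality \cite{Gordon} in the two-sided form of Thrampoulidis, Oymak and Hassibi \cite{TOH}, who build on work of Stojnic.

\subsection{Outline}

Section \ref{sec:model} defines the model and states the results. Section \ref{sec:worst} decomposes the event of B-stationarity according to its worst branch. Section \ref{sec:ball} describes the multipliers near that branch. Section \ref{sec:proofs} proves the threshold and the lower bounds.

\section{Verification Cost for Gaussian Gradients}\label{sec:model}

\subsection{Definition}

\begin{definition}
At a B-stationary point, $\omega$ is the smallest cardinality of an admissible set, and $\nu$ is the smallest number of multipliers that together cover all branches.
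\end{definition}

We have $\nu\le2^\omega$, and any list of multipliers that certifies piecewise M-stationarity has at least $\nu$ members.

\begin{definition}
Let $m=|\beta|\ge1$, $q=|I_g|$ and $L=2m+q$. In the \emph{Gaussian model}, the vector $\nabla f$ and the constraint gradients in (\ref{mult}) are independent standard Gaussian vectors in $\R^n$, and the number of these constraint gradients is $n+r$ with $r\ge1$. The events of B- and S-stationarity are denoted by $\mathsf B$ and $\mathsf S$, and
\[
\kappa=r/L,\qquad\mu=m\kappa^2,\qquad\bar k=4\mu/\pi.
\]
\end{definition}

Thus $r$ is the rank deficiency of the active gradients. The model is realized, for example, by (\ref{mpcc}) with affine data.

We use the following equivalent description. Attach a coefficient $\lambda_0$ to $\nabla f$ in (\ref{mult}). By rotational invariance, the solutions $(\lambda_0,\lambda)$ form a uniformly distributed subspace of dimension $r+1$. The range of a Gaussian matrix with $r+1$ columns has the same distribution. We may therefore write
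\[
\lambda_0=b_0^Tv,\qquad\lambda_j=a_j^Tv\quad(j\in\cL),\qquad v\in\R^{r+1},
\]
where $b_0$ and the $a_j$ are independent standard Gaussian vectors. The set $\cL$ has $L$ \emph{labels}: $q$ single labels for the $\lambda_i^g$, and $m$ pairs for the $(\lambda_i^G,\lambda_i^H)$ with $i\in\beta$. The remaining components of $\lambda$ have no sign constraints and play no role.

The partner of a paired label $j$ is $j'$, and $J'=\{j'\,|\,j\in J\}$. A set of labels is \emph{pair-free} if it contains no complete pair. A branch is now a set $W$ consisting of all single labels and one label from each pair. A multiplier is a vector $v$ with $b_0^Tv>0$, up to positive scaling, and it covers $W$ if $a_j^Tv\ge0$ for all $j\in W$.

Wendel's theorem \cite{Wendel} states that $N+1$ independent standard Gaussian vectors in $\R^{r+1}$ lie in an open half-space through the origin with probability $2^{-N}\sum_{j\le r}\binom Nj$. The vectors are almost surely in general position, so
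\begin{equation}\label{wendel}
\PP(\mathsf S)=2^{-L}\sum_{j=0}^r\binom Lj.
\end{equation}

\subsection{Illustrative Example}

The problem of minimizing $z_1+z_2-z_3$ subject to $z_3\le4z_1$, $z_3\le4z_2$ and $0\le z_1\perp z_2\ge0$ is discussed in \cite{SS,WB}. At the origin it has $r=m=1$ and $(\lambda^G,\lambda^H)=(1-4t,4t-3)$ with $t\in[0,1]$. One branch needs $t\le1/4$ and the other needs $t\ge3/4$. A product of $r$ copies has $\omega=r$ and $\nu=2^r$. These values do not change if we add biactive pairs of new variables that occur nowhere else. The next theorem shows that typical data behave very differently.

\subsection{Threshold and Lower Bounds}

\begin{thm}\label{thm:main}
Consider a sequence of Gaussian models with $r/L\to0$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
\PP(\mathsf S\,|\,\mathsf B)=\exp\Big(-\Big(\frac4\pi-1\Big)\mu+o(1+\mu)\Big).
\]
\item If $\mu\to\mu_0<\infty$, then for every integer $k_0\ge0$,
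\[
\liminf\ \PP(\omega\le k_0\,|\,\mathsf B)\ge e^{-4\mu_0/\pi}\sum_{k=0}^{k_0}\frac{(4\mu_0/\pi)^k}{k!}.
\]
\item If $\mu\to\infty$, then for every $\epsilon>0$,
\[
\PP\Big(\omega\ge\Big(\frac4\pi-\epsilon\Big)\mu\ \text{ and }\ \nu\ge2^{\mu/8}\ \Big|\ \mathsf B\Big)\to1.
\]
\end{enumerate}
\end{thm}

For $q=0$ we have $\mu=r^2/(4m)$. A typical B-stationary point is then S-stationary as long as $r=o(\sqrt m)$, although MPCC-LICQ fails. If $r\sim c\sqrt m$, then $\PP(\mathsf S\,|\,\mathsf B)\to\exp(-(1/\pi-1/4)c^2)$. If $\sqrt m\ll r\ll m$, then a typical B-stationary point needs at least $(1-o(1))r^2/(\pi m)$ complementarity constraints and $2^{r^2/(32m)}$ multipliers.

The constant $4/\pi$ in (iii) cannot be increased. Indeed, apply (ii) with $\mu_0=1,2,\dots$ and take a diagonal sequence. Along it $\mu\to\infty$, and the law of large numbers for Poisson variables gives $\omega\le(4/\pi+o(1))\mu$ with conditional probability tending to one. We do not prove this upper bound for every growth rate of $\mu$, and we do not claim that the constant $1/8$ is optimal.

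A simpler argument gives a range in which no conditioning is needed.

\begin{thm}\label{thm:prop}
Consider Gaussian models with $q=0$, $m\to\infty$ and $r/m\to\bar r$, where $\frac34+\frac1{2\pi}<\bar r<1$. There is $c=c(\bar r)>0$ such that, with probability tending to one, the point is B-stationary and $2^\omega\ge\nu\ge2^{cm}$.
\end{thm}

\section{Reduction to the Worst Branch}\label{sec:worst}

Until Section \ref{sec:prop} we assume $\kappa<1/4$, and we ignore events of probability zero.

\subsection{Decomposition}

Introduce further independent standard Gaussian vectors $b_1,\dots,b_{r+1}\in\R^{r+1}$. Any $r+1$ of the vectors $a_j,b_i$ are linearly independent. For a branch $W$ and $0\le\ell\le r+1$, put
\[
\Pi_\ell(W)=\{v\,|\,a_j^Tv\ge0\ (j\in W),\ b_i^Tv=0\ (i<\ell),\ b_\ell^Tv=1\}.
\]
The polyhedron $\Pi_0(W)$ consists of the multipliers covering $W$. We will maximize $b_1^Tv$ over it. The levels $\ell\ge1$ are needed only when this problem is unbounded for every $W$.

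Let $0\le\ell\le r$, and let $T\subseteq\cL$ be pair-free with $|T|=r-\ell$. Denote $b_0,\dots,b_{\ell-1}$ also by $a_j$, $j\in\cC$, where $\cC$ is a set of $\ell$ new indices. Let $v^*$ be the unit vector orthogonal to all $a_j$, $j\in T\cup\cC$, with $b_\ell^Tv^*>0$. Using two more indices $\circ$ and $\bullet$, define
\[
\vartheta=\frac{b_{\ell+1}^Tv^*}{b_\ell^Tv^*},\qquad
a_\circ=\frac{b_{\ell+1}-\vartheta b_\ell}{\sqrt{1+\vartheta^2}},\qquad
a_\bullet=\frac{b_\ell+\vartheta b_{\ell+1}}{\sqrt{1+\vartheta^2}}.
\]
The $r+1$ vectors indexed by $T\cup\cC\cup\{\circ\}$ are orthogonal to $v^*$. Hence they satisfy a relation
\begin{equation}\label{xi}
\sum_{j\in T\cup\cC\cup\{\circ\}}\xi_ja_j=0,\qquad\xi_\circ>0,
\end{equation}
which is unique up to scale. We choose the scale so that $\|\xi\|^2$ is an independent $\chi^2_{r+2}$ variable, and we put $\xi_j=0$ for all other indices.

A \emph{configuration} is a triple $(\ell,T,I)$, where $I$ is a set of paired labels contained in $T$. We always write $k=|I|$. Two events are attached to a configuration:
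\begin{itemize}
\item[$\mathsf A$:] $\xi_T>0$, and every $\Pi_\ell(W)$ contains a point with $a_\circ^Tv\ge0$;
\item[$\mathsf H$:] $\xi_T>0$, $a_j^Tv^*<0$ for $j\in I'$, and $a_j^Tv^*>0$ for $j\in\cL\setminus(T\cup I')$.
\end{itemize}

\begin{lem}\label{lem:dec}
If $\mathsf B$ occurs, then $\mathsf A\cap\mathsf H$ occurs for some configuration. The events $\mathsf A\cap\mathsf H$ of the configurations with $\ell=0$ are pairwise disjoint and contained in $\mathsf B$.
\end{lem}

\begin{proof}
On $\mathsf B$ all $\Pi_0(W)$ are nonempty, whereas all $\Pi_{r+1}(W)$ are empty. Choose $\ell$ such that all $\Pi_\ell(W)$ are nonempty and some $\Pi_{\ell+1}(W)$ is empty. For the latter branch, $\sup\{b_{\ell+1}^Tv\,|\,v\in\Pi_\ell(W)\}$ is finite, since there is no improving recession direction.

Take a branch for which this supremum is smallest. Since $|W|\ge r$, the supremum is attained at a vertex. Let $T\subseteq W$ be its $r-\ell$ active labels. The vertex is a positive multiple of $v^*$ and has value $\vartheta$. Its optimality condition is (\ref{xi}) with $\xi_T\ge0$, and general position gives $\xi_T>0$. Every branch has a point of value at least $\vartheta$, so $\mathsf A$ occurs.

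Suppose that $\xi_T>0$, $W\supseteq T$, $v\in\Pi_\ell(W)$ and $a_\circ^Tv\ge0$. Multiplying (\ref{xi}) by $v$ shows that $v$ is a positive multiple of $v^*$. Hence, on $\mathsf A$, a label with $a_j^Tv^*<0$ lies in no branch containing $T$. It is therefore the partner of a label in $T$, and $\mathsf H$ occurs for exactly one $I$.

For $\ell=0$, the event $\mathsf A$ implies $\mathsf B$, and it implies that $\vartheta$ is the smallest branch value. Different sets $T$ give different vertices. These have different values because $b_1$ is independent of them. This proves disjointness.
\end{proof}

\subsection{Conditional Distribution}

Fix a configuration, and identify $(v^*)^\perp$ with $\R^r$ through a uniformly random orthonormal basis. Let $\Gamma$ be the matrix whose rows are the projections onto $(v^*)^\perp$ of the $a_j$, $j\in\cL\cup\cC\cup\{\circ,\bullet\}$. Thus $a_j^T(v^*+x)=a_j^Tv^*+(\Gamma x)_j$ and $\xi^T\Gamma=0$. Put
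\[
s_j=|a_j^Tv^*|\quad(j\in\cL\setminus T),\qquad\sigma_j=s_{j'}/\kappa\quad(j\in I).
\]
Write $\PP_*=\PP(\,\cdot\,|\,\mathsf H)$. The absolute value of a standard normal variable is called half-normal.

\begin{lem}\label{lem:law}
We have $\PP(\mathsf H)=2^{-L}$, and the following hold under $\PP_*$.
\begin{enumerate}[label=(\roman*)]
\item The variables $\xi_j$ $(j\in T)$ and $s_j$ are half-normal, the $\xi_j$ $(j\in\cC)$ are standard normal, and $\xi_\circ^2$ is $\chi^2_2$. All are independent.
\item Given $(\xi,s)$, take as reference the law of a matrix with $r$ independent standard Gaussian columns in $\xi^\perp$. Then $\Gamma$ has a density with respect to this law whose second moment is at most $(r+1)^2$. The density depends only on the rows in $T\cup\cC\cup\{\circ\}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the following fact twice. Write $r$ independent standard Gaussian vectors of $\R^{r+1}$ in a uniformly random orthonormal basis of their span. The resulting square matrix is independent of the span, and its density relative to a standard Gaussian matrix is proportional to $|\det|$. Indeed, both laws are invariant under rotations of the basis, and the Wishart densities of order $r$ with $r+1$ and $r$ degrees of freedom have a ratio proportional to $\det^{1/2}$.

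First work without conditioning. Let $M_0$ consist of the rows of $\Gamma$ in $T\cup\cC$, and let $M$ be $M_0$ together with the row $\circ$. Given $v^*$, $b_\ell^Tv^*$ and $b_{\ell+1}^Tv^*$, the rows $\circ,\bullet$ arise from the projections of $b_\ell,b_{\ell+1}$ by a fixed orthogonal transformation. Consequently, all rows outside $M_0$ and all numbers $a_j^Tv^*$, $j\in\cL\setminus T$, are standard Gaussian, independent of one another and of $M_0$. By the fact above, the density of $M$ relative to a standard Gaussian matrix is proportional to
\[
|\det M_0|=\frac{|\xi_\circ|}{\|\xi\|}\det(M^TM)^{1/2}.
\]

Now apply the fact to the columns of a standard Gaussian $(r+1)\times r$ matrix. It follows that $\xi/\|\xi\|$ has density proportional to its $\circ$-component on the hemisphere. It also follows that, given $\xi$, the matrix $M$ has density proportional to $\det(M^TM)$ relative to the reference law. Under that law, $\det(M^TM)$ is a product of independent variables $\chi_1^2,\dots,\chi_r^2$. The normalized density therefore has second moment $\prod_{j\le r}(j+2)/j\le(r+1)^2$.

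With our choice of scale, $\xi$ has density proportional to $\xi_\circ e^{-\|\xi\|^2/2}$ on $\xi_\circ>0$. Finally, $\mathsf H$ prescribes the signs of $L$ independent standard normal variables.
\end{proof}

In particular, under $\PP_*$ the pairs $(\xi_j,\sigma_j)$, $j\in I$, are independent with density
\begin{equation}\label{dens}
\frac{2\kappa}\pi\,e^{-t^2/2-\kappa^2u^2/2},\qquad t,u>0.
\end{equation}

\subsection{Number of Configurations}

Let $N(\ell,k)$ be the number of configurations with given $\ell$ and $k$. Then $N_0=N(0,0)$ is the number of pair-free sets of size $r$.

\begin{lem}\label{lem:count}
We have
\begin{align}
N(\ell,k)&\le N_0(2\kappa)^\ell\min\Big\{\binom rk,\frac{(2m\kappa)^k}{k!}\Big\},\label{cup}\\
N(0,k)&\ge\frac{N_0}{k!}\Big(\frac{2(m-k)(r-k)}{L+r}\Big)^k\qquad(k\le\min\{m,r\}),\label{clow}\\
N_0&=\binom Lr\exp\big(-\mu+O(\kappa(1+\mu))\big).\label{cfree}
\end{align}
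\end{lem}

\begin{proof}
Remove one pair from $\cL$, and forbid some of the other pairs. Let $U(j)$ count the $j$-subsets of the remaining labels that contain no forbidden pair. Counting extensions by one label gives
\begin{equation}\label{ext}
L-2j\le jU(j)/U(j-1)\le L-j\qquad(1\le j\le r).
\end{equation}

Let $F_m(j)$ count the pair-free $j$-sets when there are $q$ single labels and $m$ pairs. Since $F_m(j)=F_{m-1}(j)+2F_{m-1}(j-1)$, (\ref{ext}) gives $L/j\le F_m(j)/F_{m-1}(j-1)\le(L+j)/j$. Iteration yields
\[
\Big(\frac{j-k}{L+j}\Big)^k\le\frac{F_{m-k}(j-k)}{F_m(j)}\le\Big(\frac jL\Big)^k\qquad(k\le\min\{m,j\}).
\]
Moreover, $jF_m(j)\ge(L-2j)F_m(j-1)$ implies $F_m(r-\ell)\le(2\kappa)^\ell N_0$. Now (\ref{cup}) and (\ref{clow}) follow from
\[
N(\ell,k)=2^k\binom mkF_{m-k}(r-\ell-k)\le\binom rkF_m(r-\ell).
\]

Formula (\ref{cfree}) is immediate for $r=1$. For $r\ge2$, condition a uniformly random $r$-set on containing none of the first $i$ pairs. By (\ref{ext}), it contains the next pair with probability
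\[
\frac{U(r-2)}{U(r)+2U(r-1)+U(r-2)}=(1+O(\kappa))\frac{r(r-1)}{L^2}.
\]
Multiply the complementary probabilities over $i<m$, and use $mr/L^2\le\kappa$.
\end{proof}

If an event $\mathsf E$ is specified for each configuration, define its \emph{weight} by
\[
\wt(\mathsf E)=\frac1{N_0}\sum_{(\ell,T,I)}\PP_*(\mathsf E).
\]
The probability that $\mathsf E\cap\mathsf H$ occurs for some configuration is at most $2^{-L}N_0\wt(\mathsf E)$. By (\ref{cup}), the sure event has weight at most $2^{r+1}$.

\section{Multipliers near the Worst Branch}\label{sec:ball}

\subsection{Brief Review of Gaussian Comparison}

In this subsection, $\Gamma$ is a matrix and $\bg,\bh$ are vectors, all with independent standard normal entries. For compact sets $\mathcal X,\mathcal U$ and a continuous function $\psi$, put
\begin{align*}
\Phi&=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\ u^T\Gamma x+\psi(x,u),\\
\phi&=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\ \|x\|\bg^Tu+\|u\|\bh^Tx+\psi(x,u).
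\end{align*}
By \cite[Theorem II.1 and Eq.~(21)]{TOH}, for every real $t$,
\begin{equation}\label{gordon}
\PP(\Phi<t)\le2\PP(\phi\le t).
\end{equation}
If the sets are convex and $\psi$ is convex-concave, then also $\PP(\Phi>t)\le2\PP(\phi\ge t)$.

\begin{lem}\label{lem:cmp}
Let $Y$ be nonempty, closed and convex, let $\mathcal R\subseteq[0,\infty)$ be closed, and let $\rho_0>0$. Then
\begin{align*}
\PP(\exists x:\ \|x\|\in\mathcal R,\ \Gamma x\in Y)&\le2\PP(\exists\rho\in\mathcal R:\ \dist(\rho\bg,Y)\le\rho\|\bh\|),\\
\PP(\Gamma x\notin Y\text{ for all }x)&\le2\PP(\dist(\rho_0\bg,Y)>\rho_0\|\bh\|).
\end{align*}
\end{lem}

\begin{proof}
Suppose first that $Y$ and $\mathcal R$ are compact. Take $\mathcal X=\{x\,|\,\|x\|\in\mathcal R\}$, let $\mathcal U$ be the unit ball, and put $\psi=-\max_{y\in Y}u^Ty$. Then
\[
\Phi=\min_{x\in\mathcal X}\dist(\Gamma x,Y),\qquad\phi=\min_{\rho\in\mathcal R}\big(\dist(\rho\bg,Y)-\rho\|\bh\|\big)_+.
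\]
Let $t\downarrow0$ in the two comparison inequalities, using $\mathcal R=[0,\rho_0]$ for the second. In general, intersect $Y$ and $\mathcal R$ with increasing balls, and note that the distance to $Y$ is attained.
\end{proof}

\subsection{Attainable Changes of a Multiplier}

We determine how a few components of a multiplier can change while the others keep their signs. Consider a matrix $\Gamma$ with $r$ columns, whose rows are partitioned into $\cF,\cE,\cP,\cN$, under the following assumptions.
\begin{itemize}
\item The vectors $\xi_\cF,\xi_\cE$ are fixed, and $\xi_\cN=0$.
\item Each $\xi_j$, $j\in\cP$, is half-normal. Each $s_j$, $j\in\cN$, is the minimum of $n_j\in\{1,2\}$ half-normal variables. All these half-normal variables are independent, and $L-2r\le\sum_jn_j\le L$.
\item Given $(\xi,s)$, the matrix $\Gamma$ has a density with second moment at most $(r+1)^2$, relative to independent standard Gaussian columns in $\xi^\perp$.
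\end{itemize}
By Lemma \ref{lem:law}, these assumptions will hold under $\PP_*$, after conditioning on the variables declared fixed and deleting unused rows. The deleted rows always have $\xi_j=0$.

Call $\zeta\in\R^\cF$ \emph{attainable} if some $y=\Gamma x$ satisfies
\begin{equation}\label{att}
y_\cF=\kappa\zeta,\qquad y_\cE=0,\qquad y_\cP\ge0,\qquad y_\cN\ge-s_\cN.
\end{equation}
The next lemma, in the spirit of Dvoretzky's theorem, says that the attainable set is close to the ball $\{Q\le0\}$, where
\[
Q(\zeta)=\|\zeta+\xi_\cF\|^2-\|\xi_\cF\|^2.
\]

\begin{lem}\label{lem:ball}
For every $\epsilon\in(0,1)$ there are $\delta,c>0$ with the following property. Suppose that $\kappa\le\delta$, $1\le K\le\delta r$, $|\cE|\le\delta r$, and
\[
|\cF|\le K,\qquad\|\xi_\cF\|^2\le K,\qquad\big||\cP|+|\cE|-r\big|\le K.
\]
\begin{enumerate}[label=(\roman*)]
\item If $Z$ is a fixed closed convex set on which $Q\ge\epsilon K$, then $Z$ contains an attainable point with probability at most $\exp(-cr^{1/3}K^{2/3})$.
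\item If $\zeta$ is a fixed point with $Q(\zeta)\le-\epsilon K$, then $\zeta$ fails to be attainable with probability at most $\exp(-cr^{1/3}K^{2/3})$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $R=r^{2/3}K^{1/3}$, $\eta=10^{-4}\epsilon$ and $c_*=2/(3\pi)$. Then
\[
K/R\le\delta^{2/3},\qquad R/r\le\delta^{1/3},\qquad R^2/r=r^{1/3}K^{2/3}.
\]
It suffices to prove bounds $C\exp(-cR^2/r)$ under the reference law, for all small $\delta$, with $C,c$ depending only on $\epsilon$. The Cauchy--Schwarz inequality then transfers them to $\Gamma$, with half the exponent and a factor $r+1$. The prefactors are absorbed by decreasing $c$ and $\delta$, because $r\ge1/\delta$.

\emph{A regular event.} Let $\bg$ be a standard Gaussian vector indexed by all rows, let $\bh\in\R^r$ be another, and put $\bg_0=\xi^T\bg/\|\xi\|$. For $u>0$ define
\[
\Sigma_\cP(u)=\sum_{j\in\cP}\Big(\bg_j-\frac{r\xi_j}{uR}\Big)_+^2,\qquad
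\Sigma_\cN(u)=\sum_{j\in\cN}\Big(-\bg_j-\frac{Ls_j}{uR}\Big)_+^2.
\]
Let $\Delta_0=\|\bg_{\cP\cup\cE}\|^2-\bg_0^2-\|\bh\|^2$. We claim that, with probability at least $1-C\exp(-cR^2/r)$,
\begin{equation}\label{reg}
\begin{gathered}
|\Delta_0|\le\eta R,\qquad\|\bg_\cF\|^2\le\eta^2R,\\
|\Sigma_\cP(u)-c_*uR|\le\eta R,\quad|\Sigma_\cN(u)-c_*uR|\le\eta R\qquad(0<u\le20).
\end{gathered}
\end{equation}
The first line follows from the standard $\chi^2$ tail bounds, since $K/R$ is small.

For the second line, the density of $s_j$ is continuous on $[0,\infty)$ and takes its maximum $n_j\sqrt{2/\pi}$ at zero. Also, $\int_0^\infty\EE(\bg_j-t)_+^2dt=\frac13\sqrt{2/\pi}$. Thus, as $p\to0$, the variable $S_j=(-\bg_j-s_j/p)_+^2$ satisfies
\[
\EE S_j=(c_*+o(1))n_jp,\qquad\EE\big(S_j^2e^{S_j/4}\big)=O(p).
\]
Take $p=uR/L$. For small $\delta$, Bernstein's inequality gives $|\Sigma_\cN(u)-c_*uR|\le\eta R/2$ with probability at least $1-2e^{-cR}$, for each fixed $u\le20$. The same argument applies to $\Sigma_\cP$, with $p=uR/r$ and $|\cP|=(1+O(\delta))r$. Both sums are nonnegative and nondecreasing in $u$, so a grid of mesh at most $\eta$ proves the claim.

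\emph{The comparison problem.} Let $Y_\zeta$ be the set of $y\in\xi^\perp$ that satisfy (\ref{att}). Write
\[
w=\zeta/\sqrt K,\qquad\tau=-\xi_\cF^Tw/\sqrt K,\qquad\rho=uR/L.
\]
Then $Q(\zeta)/K=\|w\|^2-2\tau$, $|\tau|\le\|w\|$ and $\kappa\zeta/\rho=\sqrt R\,w/u$. We apply Lemma \ref{lem:cmp} in the space $\xi^\perp$, conditionally on $(\xi,s)$, using the projection of $\bg$ onto that space. By Pythagoras, the quantity whose sign matters is
\[
\Delta=\dist(\bg,Y_\zeta/\rho)^2-\bg_0^2-\|\bh\|^2.
\]
For points $y\in Y_\zeta/\rho$, orthogonality to $\xi$ reads $\xi_\cP^Ty_\cP=\sqrt{KR}\,\tau/u$. Dualizing this one equation with multiplier $2tr/R$ gives
\begin{equation}\label{delta}
\Delta=\Delta_0+\|\bg_\cF-\sqrt R\,w/u\|^2+\Sigma_\cN(u)-\inf_{t\in\R}\Theta(t),
\end{equation}
where
\[
\Theta(t)=\frac{2R\tau t}u+\sum_{j\in\cP}\Big(\bg_j-\frac{tr\xi_j}R\Big)_+^2.
\]
For $t>0$ the last sum is $\Sigma_\cP(1/t)$. If $Y_\zeta$ is empty, both sides of (\ref{delta}) are $+\infty$. From now on assume (\ref{reg}). Then
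\[
(1-\eta)\frac{\|w\|^2}{u^2}-\eta\le\frac{\|\bg_\cF-\sqrt R\,w/u\|^2}R\le(1+\eta)\frac{\|w\|^2}{u^2}+2\eta.
\]

\emph{Proof of (i).} Let $\zeta\in Z$. Distinguishing $\|w\|\le4$ from $\|w\|>4$, we find $(1-\eta)\|w\|^2-2\tau\ge\epsilon/2$. For $u\le20$, take $t=1/u$ in (\ref{delta}) to obtain
\[
\frac\Delta R\ge\frac{(1-\eta)\|w\|^2-2\tau}{u^2}-4\eta\ge\frac\epsilon{800}-4\eta>0.
\]
For $u>20$, take $t=1$ and use $\Sigma_\cN(u)\ge\Sigma_\cN(20)$. This gives
\[
\frac\Delta R\ge(1-\eta)\frac{\|w\|^2}{u^2}-2\frac{\|w\|}u+19c_*-4\eta\ge-2+19c_*-4\eta>0.
\]
The set $Y=\bigcup_{\zeta\in Z}Y_\zeta$ is closed and convex, and we may assume it is nonempty. It does not contain $0$, since $Q(0)=0$. This excludes $\rho=0$ as well. The first inequality of Lemma \ref{lem:cmp}, with $\mathcal R=[0,\infty)$, proves (i).

\emph{Proof of (ii).} Here $0<\tau\le\|w\|\le2$, so $Y_\zeta$ is nonempty. Choose $u=(2\tau/c_*)^{1/3}<3$. For $t\ge1/20$,
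\[
|\Theta(t)/R-c_*(u^2t+1/t)|\le\eta.
\]
In particular $\Theta(1/20)>\Theta(1/u)$. By convexity, the infimum of $\Theta$ may be restricted to $t\ge1/20$, so it is at least $(2c_*u-\eta)R$. Since $c_*u=2\tau/u^2$, we obtain
\[
\frac\Delta R\le\frac{(1+\eta)\|w\|^2-2\tau}{u^2}+5\eta\le\frac{-\epsilon+4\eta}9+5\eta<0.
\]
The second inequality of Lemma \ref{lem:cmp} proves (ii).
\end{proof}

These error probabilities can be summed over subsets. Indeed, $4^k\binom rk\le\exp(k\log(4er/k))$, while $r^{1/3}k^{2/3}=k(r/k)^{1/3}$. Hence, for every $c>0$ and every sufficiently small $\delta_1>0$,
\begin{equation}\label{sum}
\sum_{1\le k\le\delta_1r}4^k\binom rk\exp(-cr^{1/3}k^{2/3})\to0\qquad(r\to\infty).
\end{equation}

\section{Proofs of the Threshold and the Lower Bounds}\label{sec:proofs}

In proving Theorem \ref{thm:main}, we may pass to subsequences. We thus assume that $\kappa\to0$, that $r$ is constant or tends to infinity, and that $\mu$ converges in $[0,\infty]$. Note that $\mu\le\kappa r/2$ and $\mu=m\kappa^2$, so $\mu=o(\min\{m,r\})$.

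\subsection{Upper Bound on the Probability of B-Stationarity}\label{sec:up}

Fix a configuration. Let $\cN$ consist of the single labels outside $T$ and, from each pair disjoint from $T$, the label with the smaller $s_j$. Conditionally on this choice, $s_\cN$ has the distribution required in Lemma \ref{lem:ball}. For $J\subseteq I$, consider the branch
\[
W_J=\cN\cup(T\setminus J)\cup J'.
\]
Let $\mathsf G$ be the event that the spectral norm of $\Gamma_{I'}$ is at most $(rL)^{1/4}$ and that
\[
\Gamma_\cN x\ge-s_\cN\quad\Longrightarrow\quad\|x\|<\sqrt\kappa.
\]

\begin{lem}\label{lem:loc}
The complement of $\mathsf G$ has weight $o(1)$. On $\mathsf G\cap\mathsf H$, every nonzero $v$ with $a_j^Tv\ge0$ for all $j\in\cN$ is a positive multiple of a vector $v^*+x$ with $x\perp v^*$.
\end{lem}

\begin{proof}
The rows in $\cN\cup I'$ are standard Gaussian and independent of $s$, and $|\cN|\ge L/4$. Apply Lemma \ref{lem:cmp} with $Y=\{y\,|\,y\ge-s_\cN\}$ and $\mathcal R=\{\sqrt\kappa\}$. The number $\dist(\bg,Y/\sqrt\kappa)^2$ is at least the number of $j\in\cN$ with $\bg_j\le-2$ and $s_j\le\sqrt\kappa$. This is a sum of independent indicators whose mean has order $\sqrt{rL}$. Since $r=o(\sqrt{rL})$, Chernoff bounds show that it exceeds $\|\bh\|^2$ except with probability $e^{-c\sqrt{rL}}$.

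Thus, except with twice that probability, the convex set $\{x\,|\,\Gamma_\cN x\ge-s_\cN\}$ misses the sphere of radius $\sqrt\kappa$. It contains $0$, so it lies inside the sphere. The standard bound $\PP_*(\|\Gamma_{I'}\|>2\sqrt r+t)\le e^{-t^2/2}$ handles the other condition. The complement of $\mathsf G$ therefore has weight $O(2^re^{-c\sqrt{rL}})=o(1)$ for some $c>0$.

For the last assertion, suppose that $v=tv^*+x$ with $t\le0$. Then $\Gamma_\cN x\ge-ts_\cN\ge0$. On $\mathsf G$ this forces $x=0$, and then $t=0$.
\end{proof}

Define
\[
X=\sum_{j\in I}(\sigma_j^2-\xi_j^2)_+,\qquad K_I=3k+\xi_\circ^2+\|\xi_I\|^2,\qquad V=\ell+\xi_\circ^2+\|\xi_\cC\|^2.
\]

\begin{lem}\label{lem:up}
For every fixed $\epsilon\in(0,1)$, we have $\wt(\mathsf A\cap\{X\ge\epsilon K_I\})\to0$.
\end{lem}

\begin{proof}
We may assume $\mathsf G$. We may also assume $k\ge1$, since otherwise $X=0<\epsilon K_I$. Take $\delta$ from Lemma \ref{lem:ball}, and fix a sufficiently small $\delta_1\le\delta/20$. If $r$ is constant, also require $\delta_1<1/r$.

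\emph{Large $\ell$ or $k$.} By (\ref{cup}), the configurations with $\ell>\delta_1r$ have weight at most $2^{r+1}(2\kappa)^{\delta_1r}=o(1)$. Next, on $\mathsf A\cap\mathsf G$ the branch $W_I$ provides $x$ with $\|x\|<\sqrt\kappa$ and $\Gamma_{I'}x\ge s_{I'}$. Hence $\|s_{I'}\|^2\le r\sqrt\kappa$. By Markov's inequality for $\exp(-\|s_{I'}\|^2/\sqrt\kappa)$, this has probability at most
\[
e^r(1+2/\sqrt\kappa)^{-k/2}\le e^r\kappa^{k/4}.
\]
So the configurations with $k>\delta_1r$ contribute at most $2^{r+1}e^r\kappa^{\delta_1r/4}=o(1)$. This finishes the case of constant $r$.

\emph{Small $\ell$ and $k$.} Let $r\to\infty$ and $\ell,k\le\delta_1r$. Since $K_I-3k$ is $\chi^2_{k+2}$,
\[
\PP_*(K_I>\delta r)\le e^{-\delta r/4+3k/4}\,2^{(k+2)/2}\le e^{-\delta r/8}.
\]
Condition on values of $\xi_I,\xi_\cC,\xi_\circ,\sigma$ with $K_I\le\delta r$ and $X\ge\epsilon K_I$. Put $J=\{j\in I\,|\,\sigma_j>\xi_j\}$ and
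\begin{gather*}
\cF=I\cup I'\cup\{\circ\},\qquad\cE=\cC,\qquad\cP=T\setminus I,\qquad K=K_I,\\
Z=\{\zeta\,|\,\zeta_\circ\ge0,\ \zeta_j\ge0\ (j\in I\setminus J),\ \zeta_{j'}\ge\sigma_j\ (j\in J)\}.
\end{gather*}
On $\mathsf A\cap\mathsf G$, the branch $W_J$ provides an attainable point of $Z$. On the other hand, $\min_ZQ=X\ge\epsilon K$. By Lemma \ref{lem:ball}(i), the conditional probability of $\mathsf A\cap\mathsf G$ is at most $\exp(-cr^{1/3}k^{2/3})$. The bound $e^{-\delta r/8}$ is also of this form, and the constants do not depend on $\delta_1$. Summation by (\ref{cup}) and (\ref{sum}) completes the proof.
\end{proof}

Let $\varrho$ be the probability measure with density $e^{-t^2/2}$ on $\{(t,u)\,|\,0<u<t\}$.

\begin{lem}\label{lem:mom}
Let $\varphi$ be measurable with $|\varphi(t,u)|\le1+t^2+u^2$. Let $0\le\theta\le1/8$ and $0<\epsilon\le1/100$. For every real $y$,
\[
\wt\Big(X<\epsilon K_I,\ V+\sum_{j\in I}\varphi(\xi_j,\sigma_j)\ge y\Big)\le\frac{\exp(\bar k\Psi_\epsilon-\theta y)}{(1-4\kappa)(1-2\sqrt\epsilon-2\theta)}.
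\]
Here $\Psi_\epsilon$ depends only on $\epsilon,\theta,\varphi$, and $\Psi_\epsilon\to\int e^{\theta\varphi}d\varrho$ as $\epsilon\to0$.
\end{lem}

\begin{proof}
Bound the indicator of the event by
\[
\exp\Big(\sqrt\epsilon K_I-\frac X{\sqrt\epsilon}+\theta V+\theta\sum_{j\in I}\varphi(\xi_j,\sigma_j)-\theta y\Big).
\]
Its expectation factorizes. The variable $\xi_\circ$ contributes $(1-2\sqrt\epsilon-2\theta)^{-1}$. Each index in $\cC$ contributes $e^\theta(1-2\theta)^{-1/2}\le2$. By (\ref{dens}), each $j\in I$ contributes at most $(2\kappa/\pi)\Psi_\epsilon$, where
\[
\Psi_\epsilon=\int_0^\infty\!\!\int_0^\infty\exp\Big(\sqrt\epsilon(3+t^2)-\frac{(u^2-t^2)_+}{\sqrt\epsilon}+\theta\varphi(t,u)-\frac{t^2}2\Big)du\,dt.
\]
Sum over $\ell$ and $k$ using (\ref{cup}) and $2m\kappa\cdot2\kappa/\pi=\bar k$. The integrand is at most $\exp(1-t^2/10-(u^2-t^2)_+)$, so the limit follows by dominated convergence.
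\end{proof}

Take $\varphi=0$ and $\theta=y=0$, combine this with Lemmas \ref{lem:dec} and \ref{lem:up}, and finally let $\epsilon\to0$. We obtain
\begin{equation}\label{Bup}
\PP(\mathsf B)\le2^{-L}N_0\exp(\bar k+o(1+\mu)).
\end{equation}

\subsection{Lower Bound on the Probability of B-Stationarity}

For $\ell=k=0$, the event $\mathsf H$ implies $\mathsf A$ and $\omega=0$, because $v^*$ covers all branches. For $k\ge1$ we construct $2^k$ multipliers.

\begin{lem}\label{lem:low}
Let $r\to\infty$ and $k_1=o(r)$. Uniformly over configurations with $\ell=0$ and $1\le k\le k_1$,
\[
\PP_*(\mathsf A\cap\{\omega\le k\})\ge\big((1-o(1))\,2\kappa/\pi\big)^k.
\]
\end{lem}

\begin{proof}
Fix a small $\epsilon>0$, and condition on values of $\xi_I,\xi_\circ,\sigma$ that satisfy
\begin{equation}\label{good}
\xi_j\le1/\epsilon,\qquad\sigma_j^2\le\xi_j^2-\epsilon\qquad(j\in I).
\end{equation}
For nonempty $J\subseteq I$, apply Lemma \ref{lem:ball}(ii) with $K=2|J|/\epsilon^2$ and
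\[
\cF=J\cup J',\qquad\cE=(I\setminus J)\cup\{\circ,\bullet\},\qquad\cP=T\setminus I.
\]
In this proof only, let $\cN=\cL\setminus(T\cup I')$, with all $n_j=1$. Choose $\zeta_j=-\xi_j$ and $\zeta_{j'}=\sigma_j$ for $j\in J$. Then
\[
Q(\zeta)=\sum_{j\in J}(\sigma_j^2-\xi_j^2)\le-\epsilon^3K/2.
\]
By (\ref{sum}), these points are attainable for all nonempty $J$ simultaneously, with conditional probability $1-o(1)$.

Let $v_J=v^*+x_J$ be the resulting vectors, and let $v_\emptyset=v^*$. Since $b_0$ lies in the span of $a_\circ$ and $a_\bullet$, we have $b_0^Tv_J=b_0^Tv^*>0$. Also, $a_\circ^Tv_J=0$ and
\[
a_j^Tv_J\ge0\quad(j\in\cL\setminus(I\cup I')),\qquad a_j^Tv_J=0\quad(j\in(I\setminus J)\cup J').
\]
A branch $W$ is covered by $v_J$ with $J=\{j\in I\,|\,j'\in W\}$. Hence $\mathsf A$ occurs, and the $k$ pairs that meet $I$ form an admissible set.

By (\ref{dens}), the probability of (\ref{good}) is $(2\kappa p/\pi)^k$, where $p\to1$ as first $\kappa\to0$ and then $\epsilon\to0$. This proves the lemma.
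\end{proof}

\subsection{Threshold for S-Stationarity}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Suppose that $\mu\to\mu_0\in(0,\infty)$. Then $m,r\to\infty$. Lemma \ref{lem:dec}, (\ref{clow}) and Lemma \ref{lem:low} give, for every fixed $k_0$,
\begin{equation}\label{Blow}
\PP(\mathsf B\cap\{\omega\le k_0\})\ge(1-o(1))\,2^{-L}N_0\sum_{k=0}^{k_0}\frac{\bar k^k}{k!}.
\end{equation}
If $\mu\to0$, the configurations with $\ell=k=0$ already give (\ref{Blow}). If $\mu\to\infty$, use the configurations with $\ell=0$ and $k=\lfloor\bar k\rfloor=o(\min\{m,r\})$. With Stirling's formula, the same lemmas give $\PP(\mathsf B)\ge2^{-L}N_0e^{(1-o(1))\bar k}$. Together with (\ref{Bup}), this shows in all cases that
\begin{equation}\label{PB}
\PP(\mathsf B)=2^{-L}N_0\exp(\bar k+o(1+\mu)).
\end{equation}
Dividing (\ref{Blow}) by (\ref{PB}) proves (ii). By (\ref{wendel}) and (\ref{cfree}),
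\[
\PP(\mathsf S)=(1+O(\kappa))2^{-L}\binom Lr=2^{-L}N_0\exp(\mu+o(1+\mu)).
\]
Since $\mathsf S\subseteq\mathsf B$, division by (\ref{PB}) proves (i).
\end{proof}

\subsection{Lower Bounds on the Verification Cost}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Fix $\eta\in(0,10^{-3}]$, and define $\cN$, $W_J$ and $\mathsf G$ as in Section \ref{sec:up}. By (\ref{PB}), any event of weight $O(e^{(1-c)\bar k})$, with $c>0$ fixed, can be discarded after conditioning on $\mathsf B$. By Lemma \ref{lem:dec}, it suffices to prove the lower bounds on $\mathsf A\cap\mathsf H$ outside such events. In particular, we assume $\mathsf G$.

\emph{Typical configurations.} Consider the five functions
\[
1,\qquad t^2,\qquad u^2,\qquad\mathbf 1\{u\le\eta^{1/3}\},\qquad\big(\max\{t^2,u^2\}-2\log10\big)_+.
\]
Their $\varrho$-integrals are $1$, $2$, $2/3$, at most $2\eta^{1/3}$, and $1/5$, respectively. Apply Lemma \ref{lem:mom} to these functions, to their negatives and to zero, with $y=\bar k(\int\varphi\,d\varrho+\eta)$. Since $\int e^{\theta\varphi}d\varrho=1+\theta\int\varphi\,d\varrho+O(\theta^2)$, choosing first $\theta>0$ and then the parameter $\epsilon$ of that lemma small makes each bound $O(e^{(1-c)\bar k})$. In view of Lemma \ref{lem:up} and $V\ge0$, we may therefore assume that, for all five functions,
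\begin{equation}\label{typ}
V\le\eta\bar k,\qquad\Big|\sum_{j\in I}\varphi(\xi_j,\sigma_j)-\bar k\int\varphi\,d\varrho\Big|\le\eta\bar k.
\end{equation}

\emph{An inequality for all multipliers.} Condition on values of $\xi_I,\xi_\cC,\xi_\circ,\sigma$ satisfying (\ref{typ}). Lemma \ref{lem:ball} applies with
\[
\cF=I\cup I'\cup\cC\cup\{\circ\},\qquad\cE=\emptyset,\qquad\cP=T\setminus I,\qquad K=4\bar k=o(r).
\]
For $J_1,J_2\subseteq I$, let $Z$ be defined by $\zeta_j\ge0$ for $j\in J_1$ and $\zeta_{j'}\ge\sigma_j$ for $j\in J_2$. Then
\[
\min_ZQ=\sum_{j\in J_1}\xi_j^2+\sum_{j\in J_2}\sigma_j^2-\|\xi_\cF\|^2.
\]
There are $4^k$ such sets, and $1\le k\le K$. By Lemma \ref{lem:ball}(i), (\ref{cup}) and (\ref{sum}), the event that one of them has $\min_ZQ\ge\eta\bar k$ and contains an attainable point has weight $o(1)$. Discard this event.

Now let $v$ be any multiplier that covers some $W_J$, and put
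\[
J_1=\{j\in I\,|\,a_j^Tv\ge0\},\qquad J_2=\{j\in I\,|\,a_{j'}^Tv\ge0\}.
\]
By Lemma \ref{lem:loc}, $v$ gives an attainable point of the corresponding set $Z$. Since $\|\xi_\cF\|^2\le\|\xi_I\|^2+V$, it follows that
\begin{equation}\label{budget}
\sum_{j\in J_1}\xi_j^2+\sum_{j\in J_2}\sigma_j^2\le\sum_{j\in I}\xi_j^2+2\eta\bar k.
\end{equation}

\emph{Size of an admissible set.} Let $\Omega$ be admissible. Then $W_\emptyset$ is covered by a multiplier that is nonnegative on all pairs outside $\Omega$. For this multiplier, $J_1=I$ and $|J_2|\ge k-|\Omega|$. By (\ref{budget}), at most $2\eta^{1/3}\bar k$ indices in $J_2$ have $\sigma_j>\eta^{1/3}$. By (\ref{typ}), at most $(2\eta^{1/3}+\eta)\bar k$ indices have $\sigma_j\le\eta^{1/3}$, and $k\ge(1-\eta)\bar k$. Therefore
\[
|\Omega|\ge(1-6\eta^{1/3})\bar k.
\]
As $\eta$ can be arbitrarily small, this proves the bound on $\omega$.

\emph{Number of multipliers.} Let $v$ cover some $W_J$. Then $J_1\cup J_2=I$. With $D=I\setminus(J_1\cap J_2)$, the multiplier covers exactly $2^{k-|D|}$ of the $2^k$ branches $W_J$. For each $j\in D$, exactly one of $\xi_j^2,\sigma_j^2$ is missing on the left of (\ref{budget}). Hence (\ref{budget}) and (\ref{typ}) give
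\[
\Big(\frac23-3\eta\Big)\bar k\le\sum_{j\in D}\max\{\xi_j^2,\sigma_j^2\}\le2|D|\log10+\Big(\frac15+\eta\Big)\bar k.
\]
Thus $|D|\ge\bar k/10>\mu/8$. Every multiplier covers at most a fraction $2^{-\mu/8}$ of these branches, so $\nu\ge2^{\mu/8}$.
\end{proof}

\subsection{Results without Conditioning}\label{sec:prop}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
\emph{B-stationarity.} If a branch $W$ is not covered, the Farkas lemma gives $-b_0=\sum_{j\in W}x_ja_j$ with $x\ge0$. Let $\Gamma$ be the $r\times2m$ standard Gaussian matrix whose columns are the projections of the $a_j$ onto $b_0^\perp$. Let $\mathcal X$ be the set of nonnegative unit vectors with pair-free support. Failure of $\mathsf B$ thus implies $\Phi=\min_{x\in\mathcal X}\|\Gamma x\|=0$.

Use (\ref{gordon}) with $\psi=0$ and $\mathcal U$ the unit sphere of $\R^r$. Here
\[
\phi\ge\|\bg\|-\Big(\sum_{\text{pairs }\{j,j'\}}\max\{-\bh_j,-\bh_{j'},0\}^2\Big)^{1/2}.
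\]
Integration by parts shows that each summand has mean $\frac34+\frac1{2\pi}<\bar r$. By the law of large numbers, $\phi\to\infty$ in probability. Hence $\PP(\Phi<1)\to0$ and $\PP(\mathsf B)\to1$.

\emph{Number of multipliers.} Let $k=\lfloor cm\rfloor$. By Wendel's theorem and Hoeffding's inequality, the probability that some multiplier is negative on at most $k$ labels is at most
\[
\binom{2m}k2^{-(2m-k)}\sum_{j=0}^r\binom{2m-k}j\le\binom{2m}k2^k\,e^{-(m-r)^2/m}.
\]
This tends to zero for a sufficiently small $c=c(\bar r)>0$. A multiplier that is negative on more than $k$ labels covers at most a fraction $2^{-k-1}$ of the branches. Hence $\nu\ge2^{cm}$ with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3 (2014), 224--294.

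\bibitem{BOT} M. Bakhshi, J. Ostrowski and K. Tikhomirov. On the optimal objective value of random linear programs. arXiv:2401.17530.

\bibitem{Barany} I. B\'ar\'any. A generalization of Carath\'eodory's theorem. \emph{Discrete Math.} 40 (1982), 141--152.

\bibitem{BG} M. Benko and H. Gfrerer. New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints. \emph{Optimization} 67 (2018), 1--23.

\bibitem{CE} T. M. Cover and B. Efron. Geometrical probability and random points on a hypersphere. \emph{Ann. Math. Statist.} 38 (1967), 213--220.

\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{Harder1} F. Harder. A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. \emph{J. Nonsmooth Anal. Optim.} 2 (2021), 6903.

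\bibitem{Harder2} F. Harder. New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623.

\bibitem{HLZZ} Z. Hu, X. Liu, S. Zeng and J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888.

\bibitem{HS} D. Hug and R. Schneider. Random conical tessellations. \emph{Discrete Comput. Geom.} 56 (2016), 395--426.

\bibitem{NL} A. Nurkanovi\'c and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.

\bibitem{PF} J.-S. Pang and M. Fukushima. Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints. \emph{Comput. Optim. Appl.} 13 (1999), 111--136.

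\bibitem{SS} H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. \emph{Math. Oper. Res.} 25 (2000), 1--22.

\bibitem{SSt} S. Scholtes and M. St\"ohr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? \emph{Math. Oper. Res.} 26 (2001), 851--863.

\bibitem{Stojnic} M. Stojnic. Exact objectives of random linear programs and mean widths of random polyhedrons. arXiv:2403.03637.

\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837. See also: Regularized linear regression: a precise analysis of the estimation error, \emph{Proc. COLT}, 2015.

\bibitem{WB} K. Wang and L. T. Biegler. Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389.

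\bibitem{Wendel} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.} 11 (1962), 109--111.

\bibitem{Ye} J. J. Ye. Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. \emph{J. Math. Anal. Appl.} 307 (2005), 350--369.

\end{thebibliography}

\end{document}
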